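# Federated Controller Design Without a Vehicle Model: The Exact Stability Margin of Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When connected and autonomous vehicles (CAVs) use federated learning (FL) to design a controller, the server merges controllers that have been tested into one that has not. This paper determines what a server without a vehicle model can guarantee about the result. For scalar linear loops, suppose that every upload has generalized stability margin above $\beta$ and that the uploads are within chordal distance $\delta$ of each other. An explicit Wiener–Hopf algorithm is shown to guarantee the margin $b^\star$ given by $1-2b^{\star2}=\min\{1,(1-2\beta^2)/\sqrt{1-\delta^2}\}$ for $\beta<1/\sqrt2$, and by $b^\star=\beta$ otherwise. This holds for two vehicles at every $\beta$, and for any number of vehicles if $\beta\le1/2$ or $\beta\ge1/\sqrt2$. No rule that is continuous in the data weights does better on any set of uploads. Next, every regular $H_\infty$ specification is shown to have a critical level, given by a spectral radius. Below it, aggregation can preserve the whole specification. Above it, aggregation cannot even preserve stability. Finally, an Arrow-type theorem is proved for proportional integral derivative (PID) controllers: if any amplification of speed oscillations is tolerated, then every continuous and safe aggregator follows one fixed vehicle.

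## I. Introduction

A single CAV sees only a small part of the traffic conditions that its controller must handle. FL lets a fleet pool its experience: each vehicle tunes a controller locally, and a server combines the results. However, the combined model then closes a feedback loop around a moving vehicle. A poor aggregate can therefore cause instability, even if every upload works well.

### A. Motivation and Related Works

Zeng *et al.* [1] proposed FL for tuning the PID controllers of CAVs. Like federated averaging (FedAvg) [2], their algorithm forms a weighted mean, with weights that vary with the data sizes and the wireless links. They analyze the training loss, and they leave stability-oriented design and different vehicle dynamics to future work. For federated linear quadratic regulation, the authors of [3] and [4] prove that all iterates are stabilizing. These guarantees concern state feedback and need small step sizes and small heterogeneity.

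Robust control offers other tools. If the plant is known, then controllers can be interpolated safely [5], [6]. If a family of plants is known, then one can use the convex methods of [7] and [8], or the theory of analytic selections [9]. An FL server has neither kind of knowledge.

The closest model-free result is the gap-metric inequality [10], [11]. If one controller has margin $\beta$, then a controller at $\nu$-gap distance $d\le\beta$ from it has margin at least $\sin(\arcsin\beta-\arcsin d)$. This bound uses one certificate at a time, and it does not say how to merge several controllers.

### B. Contributions and Outcomes

Our *main contribution* is a sharp theory of model-free controller aggregation.

- We find the best margin that aggregation can guarantee, and we give an algorithm that attains it (Theorem 1). The algorithm needs neither a model nor the value of $\beta$. Its loss is of second order in the spread of the uploads and does not grow with the fleet.
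- We prove an all-or-nothing law for general $H_\infty$ specifications (Theorem 2). For the generalized margin, the threshold is $1/\sqrt2$. The same threshold governs stability in multivariable loops (Corollary 2).
- We show that FedAvg of PID gains is safe when the uploads never amplify speed oscillations. If any amplification is allowed, then every continuous safe aggregator has a dictator (Theorem 3).

Several ingredients are borrowed. The spherical geometry and the winding-number test come from [10]. Using a stable invertible factor to obtain convexity is an idea of [7]. Perturbations tuned to one frequency are standard in converse small-gain arguments. Theorem 3 is modeled on Arrow's theorem [12] and its topological versions [13], [14].

Section II sets up the model. Section III develops the algorithm, and Section IV treats general certificates. Section V gives examples, and Section VI concludes.

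## II. System Model

Consider a server and $N$ CAVs. We study the linear time-invariant controllers obtained by freezing the learned parameters.

### A. Longitudinal Controller Model

Let $\mathcal S$ be the ring of real rational functions with no pole in the closed right half-plane. Both this half-plane and the imaginary axis are taken to include $\infty$. A *unit* is an element of $\mathcal S$ with no zero in that half-plane.

A plant is a nonzero real rational function $P=X_P/Y_P$, of any order. A controller is $K=X_K/Y_K$, where $K\equiv\infty$ is allowed for convenience. We represent them by
$$v=(X_P,Y_P),\qquad k=(X_K,Y_K)^{\mathsf T}.$$
In each vector, the entries lie in $\mathcal S$ and have no common zero in the closed right half-plane. Such representations are unique up to a unit. The loop is internally stable if and only if $vk$ is a unit.

We will often use the following consequence of the argument principle.

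**Zero exclusion.** Suppose that $vk\in\mathcal S$ varies continuously, in the supremum norm, over a connected parameter set and never vanishes on the axis. If it is a unit for one parameter value, then it is a unit for all of them.

### B. Certificate Model

A specification consists of a level $\gamma>0$ and finitely many real rational $2\times2$ matrices $A_j$ with no poles on the axis. A pair $(v,k)$ is *feasible at* $\omega$ if, at $s=i\omega$,
$$\sum_j|vA_jk|^2<\gamma^2|vk|^2. \tag{1}$$
For a fixed $v$ and $\omega$, the feasible vectors $k$ with $vk=1$ form a convex set.

The controller $K$ is *certified on* $P$ if the loop is stable and (1) holds for all $\omega\in[0,\infty]$. Let $S=1/(1+PK)$ and $T=1-S$. For the matrix units $A=E_{11},E_{12},E_{21},E_{22}$, the ratio $vAk/(vk)$ equals $T,PS,KS,S$, respectively. Hence, (1) covers the weighted $H_\infty$ bounds on these four maps.

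Taking all four matrix units and $\gamma=1/\beta$ gives the certificate $b(P,K)>\beta$, where
$$b(P,K)=\min_\omega\frac{|vk|}{|v|\,|k|}$$
is the generalized stability margin. We set $b(P,K)=0$ if the loop is not stable.

### C. FL Model

A *profile* is a list $K_1,\dots,K_N$ of uploads that are certified on at least one common plant. The server also has a probability vector $w$. As in [1], $w_n$ is the data share of CAV $n$ among the participants, and it is zero if that CAV is absent.

A *rule* assigns a controller $K_w$ to each profile and each $w$, subject to two requirements:

- $K_w=K_n$ when $w_n=1$.
- For each $\omega$, the value $K_w(i\omega)\in\mathbb C\cup\{\infty\}$ is continuous in $w$.

The dependence on the profile and the order of $K_w$ are unrestricted.

A plant is *consistent* with $w$ if every upload with $w_n>0$ is certified on it. A rule is *safe* if $K_w$ stabilizes every consistent plant, and *lossless* if $K_w$ is certified on every consistent plant. Its *guaranteed margin* on a profile is the infimum of $b(P,K_w)$ over all $w$ and all consistent $P$. These guarantees apply at once to every vehicle type and payload on which the participating uploads are certified.

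## III. Wiener–Hopf Aggregation for CAV Controller Design

### A. Proposed Algorithm

At each frequency, it is natural to join two controller values by the shorter great-circle arc on the Riemann sphere. However, the midpoints of these arcs need not form the response of a stabilizing controller. Algorithm 1 lets the position on the arc depend on the frequency, and it finds that position by one polynomial factorization. In this section, $Q=I$.

> **Algorithm 1: Wiener–Hopf aggregation**
>
> **Input:** Polynomial columns $g_n$ holding the coprime numerator and denominator of $K_n$, weights $w$, and a polynomial matrix $Q$.
>
> Set $g=g_1$. For $n=2,\dots,N$:
>
> 1. Set $\lambda=w_n/(w_1+\dots+w_n)$, with $0/0=0$.
> 2. Factor $g(-s)^{\mathsf T}Q(s)g_n(s)=f_1(-s)f_2(s)$, where $f_1,f_2$ are real polynomials with all roots in the open left half-plane.
> 3. Rescale $(f_1,f_2)$ to $(cf_1,f_2/c)$ so that the leading coefficient vectors of $g/f_1$ and $g_n/f_2$ have equal length.
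> 4. Replace $g$ by $(1-\lambda)f_2g+\lambda f_1g_n$.
>
> **Output:** The ratio $K_w$ of the entries of $g$.

If two uploads of equal order are within $\epsilon$ of a fixed controller in their coefficients, then $f_2/f_1=1+O(\epsilon)$. Their merge thus agrees with coefficient averaging up to $O(\epsilon^2)$.

### B. Stability Margin of the Proposed Algorithm

The *diameter* of a profile is
$$\delta=\max_{n,m,\omega}\frac{|K_n-K_m|}{\sqrt{1+|K_n|^2}\sqrt{1+|K_m|^2}}\bigg|_{s=i\omega}.$$
The server can compute it from the uploads. Define
$$b^\star(\beta,\delta)=\begin{cases}\beta,&\beta\ge1/\sqrt2,\\[1mm] \sqrt{\dfrac12-\dfrac{1-2\beta^2}{2\sqrt{1-\delta^2}}},&\beta<1/\sqrt2\text{ and }\delta<2\beta\sqrt{1-\beta^2},\\[2mm] 0,&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1.** *Let $0<\beta<1$, and use the certificate $b>\beta$. Consider any profile of diameter $\delta$ that is certified on a plant $P_0$.*

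*(a) Every rule has guaranteed margin at most $b^\star(\beta,\delta)$ on this profile. If $\beta<1/\sqrt2$ and $\delta>2\beta\sqrt{1-\beta^2}$, then no rule is safe on it. Both claims hold even if the plants are restricted to $P_0U$, where $U$ is a unit with $U(0)=U(\infty)=1$.*

*(b) Suppose that $b^\star(\beta,\delta)>0$, and that $N=2$, or $\delta<\sqrt3/2$, or $\beta\ge1/\sqrt2$. Then Algorithm 1 defines a rule on this profile, and*
$$b(P,K_w)>b^\star(\beta,\delta)$$
*for every $w$ and every consistent plant $P$.*

*Proof:* See Appendix C. ∎

If $\beta\le1/2$, then $b^\star>0$ already implies $\delta<\sqrt3/2$. Hence, for $\beta\le1/2$ and for $\beta\ge1/\sqrt2$, (2) is the optimal guaranteed margin for every fleet size and every profile.

Part (a) also shows that coarse prior knowledge does not help. The worst plants share the unstable poles, right half-plane zeros, static gain, and relative degree of $P_0$. They differ from it only by lightly damped modes.

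Next, we track the margin over several communication rounds.

**Corollary 1.** *Let the initial controller have margin above $\beta\le1/2$ on a plant $P$, and suppose that local training never lowers the margin on $P$. Let $\delta_t$ be the diameter of the uploads in round $t$, and put $\pi_t=\prod_{j\le t}\sqrt{1-\delta_j^2}$. As long as $\pi_t>1-2\beta^2$, the output $K^{(t)}$ of Algorithm 1 satisfies*
$$b(P,K^{(t)})^2>\frac12-\frac{1-2\beta^2}{2\pi_t}.$$

*Proof:* By (2), round $j$ multiplies the upper bound on $1-2b^2$ by $(1-\delta_j^2)^{-1/2}$. Apply Theorem 1(b) inductively. ∎

Thus, a small enough $\sum_t\delta_t^2$ gives stability in all rounds, even when $\sum_t\delta_t=\infty$.

## IV. Certificate-Based Aggregation Design

We now ask which certificates allow safe aggregation however far the uploads have drifted apart.

### A. Critical Level of a Specification

On Hermitian $2\times2$ matrices, define the linear map
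$$\Phi_\omega(X)=\sum_jA_j(i\omega)XA_j(i\omega)^*.$$
Let $\rho(\omega)$ be its spectral radius, and define the *critical level*
$$\gamma^\star=\min_{\omega\in[0,\infty]}\sqrt{\rho(\omega)}.$$
The specification is *regular* if, at each frequency, the matrices $A_j(i\omega)$ have no common eigenvector.

**Theorem 2.** *(a) Suppose that the specification is regular and $\gamma<\gamma^\star$, or that the $A_j$ are constant and $\gamma\le\gamma^\star$. Then there is a polynomial matrix $Q$, depending only on the specification, for which Algorithm 1 is a lossless rule for every $N$.*

*(b) Suppose that $\gamma>\gamma^\star$, and let $P_0$ be any plant that admits a certified controller. Then there are two controllers certified on $P_0$ for which no rule is safe. This holds even among the plants $P_0U$ of Theorem 1.*

*Proof:* See Appendix D. ∎

For a mixed-sensitivity specification with weights $W_T,W_{PS},W_{KS},W_S$, the number $\rho(\omega)$ is the spectral radius of
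$$\begin{pmatrix}|W_T|^2&|W_{PS}|^2\\ |W_{KS}|^2&|W_S|^2\end{pmatrix}.$$
This specification is regular if $W_{PS}W_{KS}$ has no zero on the axis. The generalized margin has $\gamma^\star=\sqrt2$, while a bound on $T$ alone has $\gamma^\star=1$.

The first of these thresholds does not depend on the number of inputs and outputs.

**Corollary 2.** *For plants of any fixed input and output dimensions, and the certificate $b>\beta$ with $0<\beta<1$, a safe rule exists if and only if $\beta\ge1/\sqrt2$.*

*Proof:* See Appendix E, which also gives the multivariable definitions. ∎

### B. Aggregation of PID Controllers

We next fix the weights and ask only for continuity in the uploads. Consider
$$K(s)=\theta_p+\frac{\theta_i}{s}+\frac{\theta_ds}{1+\tau s},\qquad(\theta_p,\theta_i,\theta_d)\in(0,1)^3,$$
where $\tau>0$ is fixed and $(0,1)$ is the range of the sigmoid used in [1]. Fix $G\in\mathcal S$ with $G(0)>0$, such as a vehicle model with linear drag. Let
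$$\mathcal P_G=\{GU:\ U\text{ is a unit and }U(0)>0\}.$$
Here, $T$ maps the target speed to the actual speed, so $\|T\|_\infty$ is the largest amplification of speed oscillations.

An *aggregator* maps $N$ gain vectors to a nonzero real rational function $\bar K$, such that $\bar K(i\omega)\in\mathbb C\cup\{\infty\}$ is jointly continuous in the gains and in $\omega>0$. It is *$M$-safe* if $\bar K$ stabilizes every $P\in\mathcal P_G$ on which all uploads are stabilizing with $\|T\|_\infty<M$.

**Theorem 3.** *(a) If all uploads stabilize $P\in\mathcal P_G$ with $\|T\|_\infty\le1$, then so does every weighted average of their gains.*

*(b) Let $1<M\le\infty$ and $\Gamma=(1+1/M)/(1-1/M)$. Every $M$-safe aggregator has a fixed index $n^\star$ with the following property. For all uploads and all $\omega>0$ such that $|K_n(i\omega)/K_{n^\star}(i\omega)|\notin[1/\Gamma,\Gamma]$ for every $n\ne n^\star$,*
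$$|\bar K(i\omega)-K_{n^\star}(i\omega)|\le|K_{n^\star}(i\omega)|/M. \tag{3}$$
*If $M=\infty$, then $\bar K=K_{n^\star}$ for all uploads.*

*Proof:* See Appendix F. ∎

Part (a) is the classical convexity of positive real functions. We include it to show that the threshold $M=1$ is sharp. Part (b) applies even if the other $N-1$ vehicles agree with each other. In particular, if the uploads are only known to be stabilizing, then a continuous safe server must ignore all vehicles but one.

## V. Numerical Examples

**Failure of FedAvg.** For $P=1/(s(s+1))$ and an ideal PID controller, the characteristic polynomial is $s^3+(1+\theta_d)s^2+\theta_ps+\theta_i$. With positive gains, it is Hurwitz exactly when $(1+\theta_d)\theta_p>\theta_i$. The gains $(0.1,0.1,0.1)$ and $(0.5,0.9,0.9)$ pass this test. Their average $(0.3,0.5,0.5)$ fails it. The same holds for all small $\tau>0$.

**One merge.** For $K_1=(s+1)/s$ and $K_2=(s+1.5)/s$, Step 2 factors $2(0.75-s)(s+1)$. With equal weights, Algorithm 1 returns
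$$K_w=\frac{16s^2+34s+17}{s(16s+14)}.$$

**Size of the guarantee.** Table I compares (2) with the gap-metric inequality. We give that inequality the favorable assumption that the aggregate lies within angle $\frac12\arcsin\delta$ of an upload.

*Table I: Guaranteed margins for $\beta=0.3$.*

| Diameter $\delta$ | 0.1 | 0.3 | 0.5 | 0.58 |
|---|---|---|---|---|
| Gap-metric inequality | 0.252 | 0.152 | 0.043 | 0 |
| Optimal value $b^\star$ | 0.297 | 0.265 | 0.163 | 0 |

## VI. Conclusions

We have found the margin that a model-free server can guarantee, the specification level at which lossless aggregation becomes possible, and the point at which safe PID aggregation becomes dictatorial.

Some cases remain open. Attainment of (2) is not proved when $N\ge3$, $1/2<\beta<1/\sqrt2$, and $\sqrt3/2\le\delta<2\beta\sqrt{1-\beta^2}$ all hold. For multivariable loops, we have found the stability threshold but not the exact margin. Our guarantees do not cover gains that vary while the loop is running. Finally, with $Q=I$, the order of the aggregate can equal the sum of the uploaded orders. Repeated use therefore needs model reduction, whose cost can be bounded by [10].

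## Appendix

### A. Changing a Loop at One Frequency

Let $K_1,\dots,K_N$ be certified on $P_0$. Fix $\omega_0\in(0,\infty)$ with $P_0(i\omega_0)\notin\{0,\infty\}$. Let $F$ be the open set of all $W\in\mathbb C\cup\{\infty\}$ for which the plant value $-1/W$ is feasible at $\omega_0$ with every $K_n(i\omega_0)$.

**Lemma 1.** *(a) Let $W\notin\{0,\infty\}$ lie in the component of $F$ that contains $-1/P_0(i\omega_0)$. There is a unit $U$ with $U(0)=U(\infty)=1$ such that all $K_n$ are certified on $P=P_0U$ and $P(i\omega_0)=-1/W$. In particular, no controller with $K(i\omega_0)=W$ stabilizes $P$.*

*(b) Every controller value that is feasible with $P_0$ at $\omega_0$ is taken at $i\omega_0$ by some controller certified on $P_0$.*

*Proof:* For $\eta\in\mathbb C$ and $\epsilon>0$, define
$$h(s)=\left(\frac{\epsilon s}{s^2+\epsilon s+\omega_0^2}\right)^2\left(\operatorname{Re}\eta+\frac{s}{\omega_0}\operatorname{Im}\eta\right)\in\mathcal S.$$
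Then $h(i\omega_0)=\eta$, $h(0)=h(\infty)=0$, and $|h(i\omega)|\le2|\eta|$ on $[0,2\omega_0]$. As $\epsilon\to0$, we have $h(i\omega)\to0$ uniformly for $\omega\ge0$ outside any neighborhood of $\omega_0$.

(a) Join $P_0(i\omega_0)$ to $-1/W$ by a path $p(t)$ of finite nonzero plant values that are feasible with all uploads. By compactness, there is $r\in(0,1/2)$ such that $(1+\zeta)p(t)$ stays feasible whenever $|\zeta|\le2r$. Subdivide the path so that $p(t_{j+1})=(1+\eta_j)p(t_j)$ with $|\eta_j|\le r$.

Suppose that all uploads are certified on $P_j$ and that $P_j(i\omega_0)=p(t_j)$. For $\omega$ near $\omega_0$, the value $(1+\zeta)P_j(i\omega)$ is feasible for all $|\zeta|\le2r$. On the remaining compact set of frequencies, it is feasible for all sufficiently small $\zeta$.

Take $\eta=\eta_j$ and $\epsilon$ small. Then $\|h\|_\infty<1$, and $(1+uh)P_j$ is feasible with all uploads, at all frequencies, for all $u\in[0,1]$. By zero exclusion, all uploads are certified on $P_{j+1}=(1+h)P_j$. The product of the finitely many units $1+h$ is the required $U$.

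(b) Let $v,k$ represent $P_0,K_1$. Scale the target vector $a$ so that $va=vk$ at $\omega_0$. The segment from $k(i\omega_0)$ to $a$ is feasible by convexity, and so is its $2r$-neighborhood for some $r>0$. Repeat the argument above with additive steps $k\mapsto k+h$, where now $\eta\in\mathbb C^2$ and $|\eta|\le r$. ∎

### B. The Merge Step

Let $\hat Q=Q/(1-s^2)^d$ be proper and Hermitian on the axis. For $Q=I$, take $d=0$. Winding numbers refer to the whole imaginary axis.

**Lemma 2.** *Let $k,k'$ represent the two inputs of a merge. Suppose that $k^*\hat Qk'$ has no zero on the axis and has winding number zero. Then Steps 2 and 3 are well defined. The output is the ratio of the entries of $(1-\lambda)a+\lambda a'$, where $a,a'$ are representations of the inputs, independent of $\lambda$, with $a^*\hat Qa'=1$ on the axis.*

*Proof:* Let the polynomial inputs $g,g'$ have degrees $m,m'$. Units have winding number zero, so we may take $k=g/(1+s)^m$ and $k'=g'/(1+s)^{m'}$. On the axis,
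$$k^*\hat Qk'=\frac{g(-s)^{\mathsf T}Q(s)g'(s)}{(1-s)^{m+d}(1+s)^{m'+d}}.$$
By the argument principle, the numerator has $m+d$ roots in the open right half-plane and $m'+d$ in the open left half-plane. This gives $f_1$ and $f_2$. Set $a=(1+s)^dg/f_1$ and $a'=(1+s)^dg'/f_2$. ∎

Suppose now that, for all merge parameters $(\lambda_2,\dots,\lambda_N)\in[0,1]^{N-1}$, Lemma 2 applies at each merge and $v((1-\lambda)a+\lambda a')$ is a unit for a fixed plant $v$. We claim that Algorithm 1 is then a rule.

Each output is a valid representation, and all degrees are independent of the parameters. Since no root reaches the axis, the factors and the output depend continuously on the parameters. Multiplying an input by a Hurwitz polynomial does not change the merged controller. Hence, if $\lambda_n=1$, the earlier parameters have no effect.

These are the only identifications made by the quotient map $w_n=\lambda_n\prod_{m>n}(1-\lambda_m)$, with $\lambda_1=1$, from the cube onto the simplex. Therefore, $K_w$ is continuous in $w$. Moreover, uploads of zero weight have no effect, which proves the claim.

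### C. Proof of Theorem 1

For a nonzero $k=(X,Y)^{\mathsf T}\in\mathbb C^2$, define the unit vector
$$x(k)=\frac{\big(2\operatorname{Re}X\bar Y,\ 2\operatorname{Im}X\bar Y,\ |X|^2-|Y|^2\big)}{|k|^2}\in\mathbb R^3.$$
At each frequency, let $x_n$ correspond to $K_n$ and let $y$ correspond to the value $-1/P$. Direct expansion gives
$$\frac{|k^*k'|^2}{|k|^2|k'|^2}=\frac{1+x(k)\cdot x(k')}2,\qquad\frac{|vk|^2}{|v|^2|k|^2}=\frac{1-x(k)\cdot y}2. \tag{4}$$
The squared chordal distance between two uploads is $(1-x_n\cdot x_m)/2$. With $c=1-2\beta^2$, feasibility means $x_n\cdot y<c$.

We need one geometric fact. If $a^*a'>0$, then $x((1-\lambda)a+\lambda a')$ lies on the shorter arc from $x(a)$ to $x(a')$ for $\lambda\in[0,1]$. Indeed, a unitary map, which rotates the sphere, turns $a,a'$ into real vectors at an acute angle, and $x$ doubles angles between real vectors.

**Part (a).** For a single participant, $F$ is the open cap $\{y:x_n\cdot y<c\}$. Lemma 1(a) gives consistent plants with $x_n\cdot y$ arbitrarily close to $c$ at $\omega_0$. By (4), the guaranteed margin is at most $\beta$. This settles the cases $c\le0$ and $\delta=0$.

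Otherwise, choose $n,m$ and a frequency $\omega_0$ as in Lemma 1 whose chordal distance $\kappa>0$ is arbitrarily close to $\delta$. Let only these two CAVs participate. Then $F$ is the intersection of two open caps, so it is connected.

As the weight moves from $n$ to $m$, the output crosses the great circle
$$C=\{x:x\cdot x_n=x\cdot x_m\}.$$
For $y\in C$, we have $y\cdot x_n=y\cdot(x_n+x_m)/2$, and $|x_n+x_m|/2=\sqrt{1-\kappa^2}$. There are two cases.

- If $\sqrt{1-\kappa^2}<c$, then $F$ contains a neighborhood of $C$. The output takes a finite nonzero value in $F$, and Lemma 1(a) gives a consistent plant that it does not stabilize.
- Otherwise, $C\setminus F$ is an arc of angular half-length $\arccos(c/\sqrt{1-\kappa^2})$. Every $x\in C$ thus satisfies $\sup_{y\in F}x\cdot y\ge c/\sqrt{1-\kappa^2}$. By Lemma 1(a) and (4), the guaranteed margin is at most $b^\star(\beta,\kappa)$.

Letting $\kappa\to\delta$ proves (a).

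**Part (b).** First, let $P$ be a plant on which all uploads are certified. Put $c'=1-2b^{\star2}<1$. At each frequency, let $H$ be the intersection of the sphere with the convex cone generated by $x_1,\dots,x_N$.

*Step 1: The origin is never in the convex hull of the $x_n$.* If $c\le0$, this follows from $x_n\cdot y<0$. If $c>0$ and $N=2$, it follows from $\delta<1$.

In the remaining case, $x_n\cdot x_m\ge1-2\delta^2>-1/2$. Suppose that the claim fails, and take the least frequency at which it does. At $\omega=0$, all values are real, so the hull is planar. An interior point remains interior under small perturbations. Hence, at the least frequency, the origin lies on the boundary of the hull. By Carathéodory's theorem in a supporting plane, it is a convex combination $\sum_n\alpha_nx_n$ of two or three points. This gives the contradiction
$$0=\Big|\sum_n\alpha_nx_n\Big|^2>\sum_n\alpha_n^2-\sum_{n<m}\alpha_n\alpha_m\ge0.$$

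Consequently, $H$ varies continuously with $\omega$ and contains no antipodal pair. It contains the shorter arc between any two of its points. Its boundary in the sphere is covered by the *edges*, by which we mean the shorter arcs between uploads.

*Step 2: Every $x\in H$ satisfies $x\cdot y<c'$.* Write $x=u/|u|$, with $u$ in the convex hull of the $x_n$. Then $u\cdot y<c$ and $|u|\le1$. This proves the claim for $c\le0$.

Let $c>0$. On an edge, we can take $|u|\ge\sqrt{1-\delta^2}$, so
$$x\cdot y<c/\sqrt{1-\delta^2}=c'<1.$$
In particular, $y$ never lies on an edge. At $\omega=0$, the set $H$ lies in a great circle and equals its boundary, so $y\notin H$. At the first frequency with $y\in H$, the point $y$ would lie on an edge. Therefore, $y\notin H$ at all frequencies. The point of $H$ nearest to $y$ then lies on an edge, which proves the claim.

*Step 3: Each merge is stabilizing and stays in $H$.* Suppose that $k,k'$ represent stabilizing controllers with values in $H$. By (4) and Step 1, $f=k^*k'$ has no zero on the axis.

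Since $k^*(\bar fk')>0$, the vectors $(1-t)k+t\bar fk'$ have values in $H$ for $t\in[0,1]$. By Step 2, $v$ annihilates none of them. Hence, $vk$ and $\bar f\,vk'$ have the same winding number. As $vk$ and $vk'$ are units, $f$ has winding number zero.

Lemma 2 now applies. Since $a^*a'=1$, the output has values in $H$ for every $\lambda\in[0,1]$. By Step 2 and zero exclusion, it stabilizes $P$.

By induction and Appendix B, Algorithm 1 is a rule. By (4) and Step 2, $b(P,K_w)^2>(1-c')/2=b^{\star2}$.

Finally, if $P$ is only consistent with $w$, apply the same argument to the uploads of positive weight. They give the same output, and their diameter is at most $\delta$. ∎

### D. Proof of Theorem 2

At a fixed frequency, put $B_v(X)=v(\gamma^2X-\Phi_\omega(X))v^*$. Then $(v,k)$ is feasible if and only if $B_v(kk^*)>0$.

**Part (a).** *Step 1: Choice of $Q$.* We use the following form of the Perron–Frobenius theorem [15, Ch. 1]. If a linear map on a finite-dimensional real space preserves a closed pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in that cone. Hence, $\Phi_\omega(R)=\rho(\omega)R$ for some nonzero $R\succeq0$.

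If the $A_j$ are constant, we use the real part of $R$ at all frequencies.

In the regular case, $R\succ0$, since $R=uu^*$ would make $u$ a common eigenvector. Thus, the conditions $R\succ0$ and $\Phi_\omega(R)\succ\gamma^2R$ can be met at each frequency. They are convex in $R$ and open in $(\omega,R)$. A partition of unity on the compactified axis gives a continuous solution $R(\omega)$. Average it with $\overline{R(-\omega)}$, and approximate the result by a Fejér mean in the variable $(1-s)/(1+s)$.

In both cases, we obtain a proper real rational $R$, with denominator $(1-s^2)^d$, such that on the axis
$$R\succeq0,\qquad R\ne0,\qquad B_v(R)\le0\ \text{ for all }v.$$
Let $\hat Q=\operatorname{adj}R\succeq0$ and $Q=(1-s^2)^d\hat Q$.

*Step 2: A convex cone.* Fix a frequency and a feasible pair $(v,a)$. Put $r=a^*\hat Q=(r_1,r_2)$ and $z=(r_2,-r_1)^{\mathsf T}$. Expanding the entries gives the identity
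$$(ra)R=(\det R)\,aa^*+zz^*.$$
Since $ra\ge0$, applying $B_v$ yields $B_v(zz^*)\le0$. Also, $r\ne0$. Otherwise, $R$ would be a positive multiple of $aa^*$, contradicting $B_v(R)\le0$.

The kernel of $r$ is spanned by $z$, so it contains no feasible vector. In particular, $ra>0$. On the line $\{k:rk=1\}$, write $k=k_0+\zeta z$. Then $B_v(kk^*)$ equals $B_v(zz^*)|\zeta|^2$ plus a real affine function of $\zeta$, so it is concave. It follows that
$$\{k:\ rk\text{ is real and positive, and }(v,k)\text{ is feasible}\} \tag{5}$$
is a convex cone.

*Step 3: Each merge is lossless.* Let $k,k'$ be certified on $P$. The segment from $k/(vk)$ to $k'/(vk')$ is feasible at every frequency. By Step 2, the row $k^*\hat Q$ annihilates no point of it. Since $k^*\hat Qk>0$, the function $k^*\hat Qk'$ has no zero on the axis and has winding number zero.

Lemma 2 gives $a,a'$ with $ra>0$ and $ra'=1$, where $r=a^*\hat Q$. Both lie in (5), so their convex combinations are feasible. By zero exclusion, these combinations are certified on $P$. Induction and Appendix B complete the proof of (a).

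**Part (b).** By continuity of $\rho$, choose $\omega_0$ as in Lemma 1 with $\rho(\omega_0)<\gamma^2$. Define
$$R=\sum_{m\ge0}\gamma^{-2m}\Phi_{\omega_0}^m(I)\succ0.$$
Then $B_v(R)=\gamma^2|v|^2>0$ for every $v\ne0$.

For any orthonormal basis $u_1,u_2$, the vectors $a_n=R^{1/2}u_n$ satisfy $R=a_1a_1^*+a_2a_2^*$. Let $v_0$ represent $P_0(i\omega_0)$. Rotating the basis through a right angle exchanges the two numbers $B_{v_0}(a_na_n^*)$. Hence, for some basis they are equal, and thus both positive. Lemma 1(b) gives controllers $K_1,K_2$, certified on $P_0$, whose values at $i\omega_0$ are represented by $a_1,a_2$.

Let $D_n$ be the set of $W$ for which the plant value $-1/W$ is infeasible with $a_n$. It is defined by a Hermitian inequality in $v$, it contains $K_n(i\omega_0)$, and it is not the whole sphere. Hence, it is a closed disc or a point. Since $B_v(R)>0$ for all $v\neq0$, the sets $D_1$ and $D_2$ are disjoint. Their complement $F$ is therefore connected.

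As the weight moves from CAV 1 to CAV 2, the value $K_w(i\omega_0)$ travels from $D_1$ to $D_2$. It must take a finite nonzero value in $F$. By Lemma 1(a), the rule is not safe. ∎

### E. Proof of Corollary 2

For $p$ outputs and $m$ inputs, let $V$ be the $p\times(m+p)$ matrix of normalized left coprime factors of the plant, so that $VV^*=I$ on the axis. Let $k$ be an $(m+p)\times p$ matrix of right coprime factors of the controller. The loop is stable if and only if $\det(Vk)$ is a unit. Its margin exceeds $\beta$ if, in addition, $|Vg|>\beta|g|$ at every frequency for every nonzero $g$ in the range of $k$ [10]. Continuity of a rule refers to this range.

Suppose that $\beta\ge1/\sqrt2$. Choose any plant $V'$ on which the profile is certified. It need not be the true plant. Define
$$k_w=\sum_nw_nk_n(V'k_n)^{-1}.$$
Let $V$ be consistent with $w$. Fix a frequency and $\xi\ne0$. Put $g_n=k_n(V'k_n)^{-1}\xi$ and $Z=V^*V+V'^*V'$, which is a sum of two orthogonal projections. If $w_n>0$, then $g_n^*Zg_n>|g_n|^2$. Hence, by the Cauchy–Schwarz inequality,
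$$2\operatorname{Re}\langle Vg_n,VV'^*\xi\rangle=|Zg_n|^2-g_n^*Zg_n>0.$$
Summing with weights $w_n$ gives $Vk_w\xi\ne0$. Zero exclusion, applied to $\det(Vk_w)$ on the face of the simplex spanned by the participants, proves safety.

Suppose that $\beta<1/\sqrt2$. Apply Theorem 2(b) to $P_0=1$, on which $K=1$ has margin one. Pad the resulting scalar uploads and all scalar plants with zero channels, which preserves margins. For a padded plant $v$, the determinant is linear in $v$. Thus, $\det(Vk_w)=v\tilde k_w$, where $\tilde k_w$ is a column of signed minors of $k_w$. A safe multivariable rule would make $\tilde k_w$ a safe scalar rule for the two uploads, which is a contradiction. ∎

### F. Proof of Theorem 3

**Part (a).** The inequality $|T|\le1$ is equivalent to $\operatorname{Re}(PK)\ge-1/2$, which is convex in the gains. Take $v=(P,1)$ and $k=(K,1)^{\mathsf T}s/(s+1)$. For every average, $vk=(1+PK)s/(s+1)$ is nonzero at $\omega\in(0,\infty]$, and it equals $P(0)\theta_i>0$ at $\omega=0$. Zero exclusion gives stability.

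**Part (b).** With $W=-1/P$, we have $T=K/(K-W)$. Hence, at a given frequency, $F$ is the complement of the discs
$$D_n=\{W:|W-K_n(i\omega)|\le|K_n(i\omega)|/M\}.$$
This is specification (1) with $A_1=E_{11}/M$ and $\gamma=1$. Since $\operatorname{Re}K_n(i\omega)>0$, no disc meets the negative real axis, including $0$ and $\infty$. Let $F_0$ be the component of $F$ that contains this axis.

*Step 1: The value $\bar K(i\omega)$ is never in $F_0$.* Each $GK_n$ is a positive multiple of $1/s$ plus an element of $\mathcal S$. For small $\epsilon>0$, we thus have $\operatorname{Re}(\epsilon GK_n)\ge-1/2$ in the closed right half-plane away from $s=0$. Therefore, all uploads are certified on $P_0=\epsilon G$.

If $G(i\omega)\ne0$, then $-1/P_0(i\omega)\in F_0$ for small $\epsilon$. Lemma 1(a) then gives $\bar K(i\omega)\notin F_0\setminus\{0,\infty\}$. Only finitely many frequencies have $G(i\omega)=0$ or $\bar K(i\omega)\in\{0,\infty\}$. The condition $\bar K(i\omega)\in F_0$ is open in $\omega$, so it never holds.

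*Step 2: Finding the dictator.* A *configuration* is a list of gain vectors together with a frequency. Call it *separated* if the discs are pairwise disjoint. In that case, $F=F_0$, so $\bar K(i\omega)$ lies in exactly one disc. By continuity, the index of this disc is constant along any path of separated configurations.

Call a configuration *ranked* if $|K_n(i\omega)/K_m(i\omega)|\notin[1/\Gamma,\Gamma]$ for all $n\ne m$. A ranked configuration is separated, because its discs lie in the disjoint annuli
$$(1-1/M)|K_n(i\omega)|\le|W|\le(1+1/M)|K_n(i\omega)|. \tag{6}$$

We claim that any two ranked configurations are joined by a separated path. We may use arbitrary positive gains, since a common rescaling preserves both properties and moves any compact path into $(0,1)^3$. As coordinates, use the frequency, the direction of each gain vector, and the moduli $|K_n(i\omega)|$. For a fixed ordering, the ranked moduli form a convex cone. Hence, ranked configurations with the same ordering are joined by a ranked path.

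It remains to exchange two neighbors in the ordering. Move all other moduli far away from theirs, and make $\omega$ small. Let the integral gain dominate in one neighbor and the derivative gain in the other. Their arguments approach $-\pi/2$ and $\pi/2$. Each disc subtends the half-angle $\arcsin(1/M)<\pi/2$ at the origin, so the two discs lie in opposite open half-planes. Their moduli can now be exchanged without contact.

This proves the claim. Thus, one index $n^\star$ is selected in every ranked configuration.

*Step 3: Conclusion.* Consider a configuration that satisfies the hypothesis of (3). Increase the moduli above $|K_{n^\star}(i\omega)|$, and decrease those below it, until the configuration is ranked. Rescale all gains together as needed.

Along this path, a slightly enlarged open version of the annulus (6) for $n^\star$ meets no other disc. Removing $D_{n^\star}$ from it leaves a connected set that meets the negative real axis, and so lies in $F_0$. By Step 1 and continuity, $\bar K(i\omega)$ can neither enter nor leave $D_{n^\star}$ along the path. It ends there, so it started there. This proves (3).

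If $M=\infty$, then ranked configurations are dense and each disc is a point. Continuity gives $\bar K=K_{n^\star}$ everywhere. ∎
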